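\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Dic}{\mathcal{C}}
\newcommand{\Fl}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}

\title{Predicting Nearly As Well As the Optimal Difference-of-Convex Regressor in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential regression of individual sequences under the squared loss in a fixed dimension $p$. The competition class consists of all differences of Lipschitz convex functions. It contains the twice differentiable regressors with bounded derivatives, the Lipschitz regressors whose curvature is bounded on one side only, and all ReLU networks. For every $\varepsilon>0$, we construct a deterministic incremental tree regressor with regret $O(n^{\gamma_p+\varepsilon})$ against the balls of this class, where $\gamma_p=\max\{p/(p+4),1-2/p\}$. It uses $O(\log n)$ operations per sample in the worst case, with no regularity condition on the data. The exponent $\gamma_p$ cannot be improved at any computational cost. The result rests on a sequential partition theorem: arbitrary points can be assigned, as they arrive, to about $M$ cells of equal capacity, on which every Lipschitz convex function is affine up to an average error $M^{-2/p+\varepsilon}$. The cells depend on the points alone, so one tree serves all convex functions at once.
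\end{abstract}

\section{Introduction}\label{sec:intro}

We study how well an arbitrary bounded sequence can be predicted from arbitrary bounded regressor vectors in $\Real^p$ when only $O(\log n)$ operations are available per sample. Vanli, Sayin and Kozat \cite{VSK} approached this question with an incremental decision tree, which splits regions at their midpoints as data arrive, trains a linear model in each region, and mixes all prunings. They compared it with twice differentiable functions whose second derivatives are bounded \emph{from above}. Their analysis gives a regret of order $n/\log^{2/p}n$, and the cost is logarithmic when the regressor vectors are evenly spread. They also suggested data dependent splits, without analyzing them.

Here we show that suitably chosen data dependent regions give the optimal regret exponent at logarithmic cost on every sequence. For Lipschitz functions, the one-sided matrix bound $\nabla^2f\preceq DI$ turns out to be as good as a two-sided bound. The one-sided class is much harder to handle, since it contains every Lipschitz concave function. Such a function may bend arbitrarily sharply along unknown curved surfaces, and the regressor vectors may concentrate on those surfaces. Its best piecewise linear approximations use thin cells aligned with the function. One would therefore expect a learner to search through polynomially many cell shapes around each sample. We prove that a single root-to-leaf path suffices, and that this path can be chosen without looking at the desired data.

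The statistical limits of the problem are known. Rakhlin and Sridharan \cite{RS} determined minimax regret rates nonconstructively, and Gaillard and Gerchinovitz \cite{GG} attained them by chaining over uniform nets. With Bronshtein's entropy bound \cite{Bronshtein}, these results give the regret $n^{\gamma_p}$, up to logarithms, for Lipschitz convex functions, where
\begin{equation}\label{eq:gamma}
\gamma_p\triangleq\max\Big\{\frac{p}{p+4},\,1-\frac2p\Big\}.
\end{equation}
The nets are exponentially large. Efficient methods have been developed for H\"older and Besov classes \cite{GG,KCB,LGW1,LGW2}, using cubes, balls or wavelets. The closest to our setting is the wavelet method of Liautaud, Gaillard and Wintenberger \cite{LGW2}, which covers the Besov spaces $B^s_{q,\infty}$ with $s>p/q$. Lipschitz convex functions belong to $B^{1+1/q}_{q,\infty}$ for all $q\ge1$. For $p\ge3$, this embedding yields regret exponents approaching $1-1/(p-1)$ at logarithmic cost. In three and four dimensions these limits are $1/2$ and $2/3$, whereas $\gamma_3=3/7$ and $\gamma_4=1/2$.

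Computation is a central difficulty even for independent samples. Hannah and Dunson \cite{HD} gave a fast and consistent partitioning estimator for convex regression. Kur and Putterman \cite{KP} attained the minimax risk, up to logarithms, in time $n^{O(p)}$, assuming a convex regression function and a design density bounded above and below. Siahkamari et al.\ \cite{SGKS} fit differences of convex functions through a quadratic program with order $n^2$ constraints. We know of no earlier method that approaches the exponent \eqref{eq:gamma} for these classes in near-linear total time on arbitrary data when $p\ge3$.

Our main contributions are \emph{i)} a sequential partition theorem, which gives one incremental tree that approximates all Lipschitz convex functions at nearly the optimal rate, and \emph{ii)} a regressor on this tree with regret $O(n^{\gamma_p+\varepsilon})$ against every difference of Lipschitz convex functions, at a worst-case cost of $O(\log n)$ per sample. The partition theorem is modeled on the partition trees of Chazelle and Welzl \cite{CW} and Matou\v{s}ek \cite{Matousek}, from which we take reweighting, test sets and recursion with a large constant degree. Those trees control crossings by hyperplanes. The main new step is to show that weighted crossings by flats of \emph{all} dimensions control all convex functions, through a potential built from Hessian measures.

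Section \ref{sec:prob} defines the problem and Section \ref{sec:main} states the theorems. Section \ref{sec:proof} contains the construction and the proofs. Section \ref{sec:examples} gives lower bounds and examples, and Section \ref{sec:conc} concludes.

\section{Problem Description}\label{sec:prob}

At time $t$, the learner observes $x[t]\in[-1,1]^p$, outputs $\hat d[t]$, and then observes $d[t]\in[-A,A]$. It knows $p$ and $A$, but not the data length $n$. The sequences are otherwise arbitrary. The regret with respect to a function $f$ is
\[
R_n(f)\triangleq\sum_{t=1}^n\big(d[t]-\hat d[t]\big)^2-\sum_{t=1}^n\big(d[t]-f(x[t])\big)^2 .
\]
Arithmetic operations, comparisons and exponentials of real numbers have unit cost.

We measure the size of a regressor by
\[
\|f\|\triangleq|f(0)|+\inf\big\{\Lip(g_1)+\Lip(g_2):\ f=g_1-g_2,\ \ g_1,g_2\text{ convex on }[-1,1]^p\big\}.
\]
Apart from the term $|f(0)|$, this is equivalent to the seminorm of \cite{SGKS}. If $\nabla^2f\preceq DI$ with $D\ge0$, then $D|x|^2/2-f$ is convex, so
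\[
\|f\|\le|f(0)|+\Lip(f)+2D\sqrt p .
\]
A convex or concave $f$ has $\|f\|\le|f(0)|+\Lip(f)$. For a ReLU network of any width and depth, the seminorm is controlled by the $\ell_1$ path norm of the weights \cite{SGKS}.

For a set $\R$, we denote the error of the best affine approximation by
\[
\omega(f;\R)\triangleq\min_{a\text{ affine}}\ \sup_{x\in\R}|f(x)-a(x)| .
\]
We write $\lambda$ for the root of a tree and $l(\kappa)$ for the depth of a node $\kappa$. In our trees the regions of siblings may overlap, but each sample is sent to exactly one child. Thus every level of the tree partitions the samples.

\section{Nonlinear Regression via Incremental Ellipsoid Trees}\label{sec:main}

The first theorem concerns the regressor vectors alone.

\medskip
{\bf Theorem 1:}
{\em For every $p\ge1$ and $\varepsilon>0$, there are integers $r\ge2$ and $K\le r^{1+\varepsilon}$, a constant $C$, and a deterministic procedure with the following properties. Given $J\ge0$ and any sequence of at most $r^J$ points of $[-1,1]^p$, the procedure assigns each point, on arrival and irrevocably, to a path of length $J$ from the root of a growing tree, using at most $C(J+1)$ operations. Moreover:
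\begin{enumerate}
\item Each node has at most $K$ children, and a node of depth $j$ receives at most $r^{J-j}$ points.
\item Each node $\kappa$ has an ellipsoid $\R_\kappa$, fixed at its creation, which contains its points and the ellipsoids of its children.
\item For every Lipschitz convex $g:\Real^p\to\Real$ and every $j\le J$,
\begin{equation}\label{eq:partition}
\sum_{\kappa:\,l(\kappa)=j}\omega(g;\R_\kappa)\le C\Lip(g)\,r^{j(1-2/p+\varepsilon)} .
\end{equation}
\end{enumerate}}
\medskip

With $M=r^j$, the right side of \eqref{eq:partition} is essentially $M\cdot M^{-2/p}$. This is what a regular grid of $M$ cubes achieves for evenly spread points and a quadratic function. The theorem says that concentrated data, sharp bends and an adversarial order of arrival together cost only a factor $M^\varepsilon$. Mixing affine models over the prunings of this tree gives the main result.

\medskip
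{\bf Theorem 2:}
{\em For every $p\ge1$ and $\varepsilon>0$, there are a constant $C$ and a deterministic sequential regressor such that, for all sequences $x[t]\in[-1,1]^p$ and $d[t]\in[-A,A]$, all $n\ge1$, and all $f$ with $\|f\|<\infty$,
\[
R_n(f)\le C\,(A+\|f\|)^2\,n^{\gamma_p+\varepsilon}.
\]
At every time $t$, the regressor performs at most $C\ln(t+1)$ operations.}
\medskip

The function $f$ may be chosen in hindsight, and the algorithm needs no bound on $\|f\|$. The exponent $\gamma_p$ is unavoidable even for functions with two bounded derivatives (Section \ref{sec:examples}). Hence neither the much larger competition class nor the logarithmic time budget changes the optimal exponent.

\section{Construction of the Algorithm and Proofs of the Theorems}\label{sec:proof}

\subsection{Notation}

Let $B$ be the open unit ball of $\Real^p$. An ellipsoid is a set $E=T_E(B)$ with $T_E$ invertible and affine, and $tE\triangleq T_E(tB)$ is its dilate about its center. A \emph{flat} is an affine subspace of codimension $k\in\{1,\dots,p\}$. For such a flat $L$, let $\Pi_L$ be the orthogonal projection onto the $k$-dimensional space normal to $L$. Define the \emph{crossing weight}
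\[
\chi(L,E)\triangleq\vol_k(\Pi_LE)\,\mathbf 1\{L\cap E\ne\emptyset\}.
\]
For $k<p$, the largest section of $E$ parallel to $L$ is the central one. Its volume $S(L,E)$ satisfies
\begin{equation}\label{eq:section}
S(L,E)\,\vol_k(\Pi_LE)=c_{p,k}\vol(E).
\end{equation}
Until the integer $m$ below is fixed, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

We use the following standard facts on Hessian measures \cite{TW,CH}. A convex function $g$ on an open convex set has nonnegative, locally finite Borel measures $\sigma_0(g;\cdot),\dots,\sigma_p(g;\cdot)$, determined by
\begin{equation}\label{eq:steiner}
\vol\{x+t\xi:\ x\in\beta,\ \xi\in\partial g(x)\}=\sum_{k=0}^pt^k\sigma_k(g;\beta),\qquad t\ge0 .
\end{equation}
The measure $\sigma_k$ is homogeneous of degree $k$ in $g$ and is unchanged by adding an affine function, and $\sigma_1$ is the distributional Laplacian. If $\nabla g$ is Lipschitz, then $\sigma_k$ has density $e_k(\nabla^2g)$, the $k$th elementary symmetric function of the eigenvalues. Locally uniform convergence of convex functions implies vague convergence of each $\sigma_k$. In particular, $\sigma_k(g;\beta)$ is lower semicontinuous in $g$ for open $\beta$ and upper semicontinuous for compact $\beta$.

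Put $v_k(g)\triangleq\sigma_k(g;B)^{1/k}$ for $1\le k\le p$. If $\ell$ is an affine function supporting $g$ at $0$, then
\begin{equation}\label{eq:osc}
0\le g-\ell\le C(1-t)^{-p}\,v_1(g)\quad\text{on }tB,\qquad 0<t<1 .
\end{equation}
Indeed, the mean $\bar g(s)$ of $g-\ell$ over the sphere of radius $s$ is convex, nondecreasing and zero at $0$. By the divergence theorem, $\bar g(s)\le s\bar g'(s)\le Cv_1(g)$ for almost every $s\in[1/2,1)$. Hence $\int_B(g-\ell)\le Cv_1(g)$. Now \eqref{eq:osc} follows because a convex function at the center of a ball is at most its average over that ball.

\subsection{Outline of the Algorithm}

Fix a large integer $m$ and set
\[
r\triangleq m^p,\qquad K\triangleq\lceil m^p\ln^4m\rceil .
\]
Every node works in its own affine coordinates, in which its samples lie in $\frac14B$. It keeps a list of open children, each described by an ellipsoid. A sample goes to an open child that contains it well inside. If there is none, the node opens a new child. A child is closed when it reaches its capacity.

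The whole difficulty is the choice of the new ellipsoid. Lemmas 1--3 give a rule that opens fewer than $K$ children and keeps their total crossing weight small for every flat. Lemma 4 shows that this controls $v_k$ for convex functions whose Hessian has rank at most $k$. Lemma 5 extends the bound to all convex functions, at the price of a large multiple of $v_{k+1},\dots,v_p$. A combination $\sum_ka_kv_k$ with rapidly growing coefficients absorbs that price, so it is paid only once, however deep the tree is.

\subsection{Proof of Theorem 1 and Construction of the Tree}

We begin with a point set that is known in advance. The construction uses entropic optimal transport \cite{Cuturi} and the self-concordance of log-Laplace transforms observed by Bubeck and Eldan \cite{BE}. The cell count is an analytic form of the volume product argument of \cite{AFM}.

\medskip
{\bf Lemma 1:}
{\em Let $m\ge16$ and let $X\subset\frac14B$ be finite and nonempty. There are at most $Cm^p$ ellipsoids $E_i$, with centers in $X$ and semiaxes in $[cm^{-2},m^{-1}]$, and a partition of $X$ into sets $X_i\subset\frac1{16}E_i$, such that every flat $L$ of codimension $k$ satisfies
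\begin{equation}\label{eq:static}
\sum_i\frac{|X_i|}{|X|}\,\chi(L,4E_i)\le Cm^{-2k}.
\end{equation}}

{\em Proof:}
Let $\nu$ be the uniform probability measure on $m^2B$. For $b\in\Real^X$, let $\psi(\xi)=\ln\sum_{x\in X}e^{\langle x,\xi\rangle+b_x}$. Choose $b$ to minimize $\int\psi\,d\nu-|X|^{-1}\sum_xb_x$. A minimizer exists, since this expression is invariant under adding a constant to $b$ and is at least $\max_xb_x-|X|^{-1}\sum_xb_x-m^2$.

For $z\in\Real^p$, let $\nu_z$ be the probability measure proportional to $e^{\langle z,\xi\rangle-\psi(\xi)}\nu(d\xi)$. It is log-concave because $\psi$ is convex. The optimality conditions read $\int e^{\langle x,\xi\rangle+b_x-\psi(\xi)}d\nu=1/|X|$ for $x\in X$, so
\begin{equation}\label{eq:balance}
\frac1{|X|}\sum_{x\in X}\nu_x=\nu .
\end{equation}
Define
\[
u(z)=\ln\int e^{\langle z,\xi\rangle-\psi(\xi)}d\nu+\frac{m^2}2|z|^2,\qquad H(z)=\nabla^2u(z)=\Cov(\nu_z)+m^2I .
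\]
Then $m^2I\preceq H\preceq2m^4I$, and $|\nabla u|\le2m^2$ on $B$. The gradient of $u$, and that of its restriction to any flat, is injective. A change of variables therefore gives
\begin{equation}\label{eq:MA}
\int_B\det H\le Cm^{2p},\qquad\int_{L\cap B}\det(H|_L)\le Cm^{2(p-k)}
\end{equation}
for every flat $L$ of codimension $k<p$. Here $H|_L$ is the restriction of the quadratic form to the direction of $L$.

Write $|v|_z^2=v^TH(z)v$. The fourth central moment of a real log-concave variable is at most an absolute constant times its squared variance \cite{Borell}. Since the third derivative of $u$ is the third central moment of $\nu_z$, the Cauchy--Schwarz inequality gives $|\nabla^3u(z)[v,w,w]|\le C|v|_z|w|_z^2$. Along the line $z+tv$ we thus have
\[
\Big|\frac{d}{dt}|v|_{z+tv}^{-1}\Big|\le C,\qquad\Big|\frac{d}{dt}\ln|w|_{z+tv}^2\Big|\le C|v|_{z+tv}.
\]
Hence there is a constant $\delta\in(0,1)$ such that
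\begin{equation}\label{eq:stable}
\tfrac12H(z)\preceq H(z')\preceq2H(z)\qquad\text{whenever }|z'-z|_z\le\delta .
\end{equation}

Let $D(z,t)=\{z':|z'-z|_z<t\}$ and $\tau=\delta/400$. Choose a maximal set of points $x_i\in X$ for which the sets $D(x_i,\tau)$ are disjoint, and let $E_i=D(x_i,48\tau)$. The semiaxes are in the required range. By maximality and \eqref{eq:stable}, the sets $D(x_i,3\tau)=\frac1{16}E_i$ cover $X$, and we choose the partition accordingly.

We have $8E_i\subset D(x_i,\delta)\subset B$. If $y\in8E_i$, then $D(x_i,\tau)$ lies in $D(y,2\delta)$ and fills a constant fraction of its volume. So each point lies in at most $C$ of the sets $8E_i$. Also $\int_{D(x_i,\tau)}\sqrt{\det H}\ge c$. By \eqref{eq:MA} and Cauchy--Schwarz, there are at most $Cm^p$ ellipsoids.

Next we bound $|X_i|$. Let $\xi_i$ be the mean of $\nu_{x_i}$. The derivative in $z$ of the mean of $\nu_z$ is $\Cov(\nu_z)$, which is at most $2H(x_i)$ on $E_i$. Hence, for $x\in X_i$,
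\[
\int(\xi-\xi_i)^TH(x_i)^{-1}(\xi-\xi_i)\,d\nu_x\le C .
\]
By Markov's inequality, a single ellipsoid of volume $C\sqrt{\det H(x_i)}$ has $\nu_x$-measure at least $1/2$ for every $x\in X_i$. Evaluating \eqref{eq:balance} on this ellipsoid gives
\begin{equation}\label{eq:mass}
\frac{|X_i|}{|X|}\le\frac{Cm^{-2p}}{\vol(E_i)} .
\end{equation}

For $k=p$, \eqref{eq:static} follows from \eqref{eq:mass} and the bounded overlap. Let $k<p$, and suppose that $L$ meets $4E_i$. Then $L\cap8E_i$ contains a translate of the central section of $E_i$, whose volume $S(L,E_i)$ is a constant times $\det(H(x_i)|_L)^{-1/2}$. By \eqref{eq:stable} and \eqref{eq:section},
\[
\int_{L\cap8E_i}\det(H|_L)\ge\frac{c}{S(L,E_i)}\ge c\,\frac{\chi(L,4E_i)}{\vol(E_i)} .
\]
Sum over $i$ and use the bounded overlap, \eqref{eq:MA} and \eqref{eq:mass}. The left side of \eqref{eq:static} is at most $Cm^{-2p}m^{2(p-k)}$, as claimed. \hfill$\square$
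\medskip

We now discretize. By rounding parameters to precision $m^{-C}$, we choose three sets, each of size at most $m^C$:
\begin{itemize}
\item A set $X_0\subset\frac14B$ that is within distance $m^{-3}$ of every point of $\frac14B$.
\item A dictionary $\Dic$ of ellipsoids with centers in $X_0$ and semiaxes in $[cm^{-2},m^{-1}]$. For every ellipsoid $E'$ with center in $X_0$ and semiaxes as in Lemma 1, it has a concentric member $E$ with $E\subset E'\subset2E$.
\item A set $\Fl$ of test flats. For every flat $L$ meeting $B$, it has a member $L'$ of the same codimension with
\begin{equation}\label{eq:test}
\chi(L,2E)\le\chi(L',4E)\qquad\text{for all }E\in\Dic .
\end{equation}
\end{itemize}
The last choice is possible because all semiaxes are at least $cm^{-2}$. If $L$ meets $2E$, then a perturbation of $L$ of size $m^{-C}$ meets $4E$ and changes the projected volume by a factor of at most $2$.

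For $x\in X_0$, let $\Nb(x)=\{E\in\Dic:x\in\frac18E\}$. For large $m$,
\begin{equation}\label{eq:round}
2E\subset\tfrac12B\ \text{ for all }E\in\Dic,\qquad z\in\tfrac14E\ \text{ whenever }E\in\Nb(x)\text{ and }|z-x|\le m^{-3}.
\end{equation}
For $L\in\Fl$ of codimension $k$, put $w(L,E)=m^{2k}\chi(L,4E)$. Note that $w(L,E)\le Cm^p$. Given weights $\pi_L\ge0$ on $\Fl$, call $E\in\Dic$ \emph{cheap} if $\sum_L\pi_Lw(L,E)\le C_0$, where $C_0=C_0(p)$ is given by the next lemma.

\medskip
{\bf Lemma 2:}
{\em There is $C_0\ge1$ such that, whenever $\sum_L\pi_L\le2$, some family of at most $Cm^p\ln m$ cheap ellipsoids meets $\Nb(x)$ for every $x\in X_0$.}

{\em Proof:}
Apply Lemma 1 to the set $X$ of points of $X_0$ that are not yet covered, and replace its ellipsoids by members of $\Dic$. Then $X_i\subset\frac18E_i$ and $\sum_i\frac{|X_i|}{|X|}\sum_L\pi_Lw(L,E_i)\le C$. If $C_0\ge2C$, the cheap $E_i$ account for at least half of $X$. Repeat this at most $1+\log_2|X_0|$ times. \hfill$\square$
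\medskip

The task of a node is described by the following game. The node keeps a list of open ellipsoids, initially empty. An opponent, who sees everything, repeatedly makes one of two moves, or stops. It may \emph{close} an open ellipsoid, at most $r$ times in total. It may also \emph{request} a point $x\in X_0$ such that no member of $\Nb(x)$ is open. The node must then open a new copy of a member of $\Nb(x)$.

\medskip
{\bf Lemma 3:}
{\em For all large $m$, the node has a deterministic strategy under which fewer than $K$ requests can be made, and the ellipsoids $E_i$ that it opens satisfy
\begin{equation}\label{eq:cross}
\sum_i\chi(L,2E_i)\le\theta_k\triangleq CKm^{-2k}\ln m
\end{equation}
for every $k$ and every flat $L$ of codimension $k$.}

{\em Proof:}
Stop the game when the $K$th request has been answered. The opponent wins if this happens or if \eqref{eq:cross} fails. This is a finite game of perfect information, so one player has a deterministic winning strategy. It therefore suffices to give a randomized strategy that wins with positive probability against each deterministic opponent (compare \cite{BBKTW}).

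The strategy uses the doubling rule of online set cover \cite{AAABN}. Start with $\pi_L=1/|\Fl|$ for $L\in\Fl$ and $z_E=1/|\Dic|$ for $E\in\Dic$. Answer the $j$th request $x_j$ as follows.
\begin{enumerate}
\item While the cheap members of $\Nb(x_j)$ have total $z$-weight less than $1$, double their $z$-weights.
\item Let $Q_j$ be the distribution on the cheap members of $\Nb(x_j)$ proportional to $z$. Open $E_j$ drawn from $Q_j$.
\item Multiply each $\pi_L$ by $1+w(L,E_j)/(C_0K)$.
\end{enumerate}

Since $E_j$ is cheap, step 3 adds at most $1/K$ to $\sum_L\pi_L$. This sum thus never exceeds $2$, and step 1 terminates by Lemma 2. For large $m$ we have $w\le C_0K$. Using $1+y\ge2^y$ on $[0,1]$ and $\pi_L\le2$, we get
\[
\sum_jw(L,E_j)\le C_0K\log_2(2|\Fl|)\qquad\text{for all }L\in\Fl .
\]
With \eqref{eq:test}, this shows that \eqref{eq:cross} holds in every play.

Next, apply Lemma 2 to the final weights $\pi$ of a play. The resulting family was cheap throughout the play, since the weights only increase. Every doubling in step 1 therefore doubles a member of this family, and each member is doubled at most $1+\log_2|\Dic|$ times. Each doubling adds less than $1$ to $\sum_Ez_E$. So in every play the final weights satisfy
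\[
\sum_Ez_E\le Z\triangleq\lceil Cm^p\ln^2m\rceil,\qquad Q_j(E)\le z_E\quad\text{for all }j,E .
\]

It remains to show that $K$ requests are unlikely. We use a fingerprint argument in the style of Kleitman and Winston \cite{KW}. In a play with $K$ requests, build a set $\mathcal I$ by scanning $j=K,\dots,1$. Define
\[
W_j=\bigcup_{i\in\mathcal I,\ i>j}\Nb(x_i),
\]
and put $j$ into $\mathcal I$ if $Q_j(W_j)<1/2$. The sets $\Nb(x_j)\setminus W_j$, $j\in\mathcal I$, are disjoint, and each has final $z$-weight above $1/2$. Hence $|\mathcal I|\le2Z$.

Let $\mathcal D$ be the set of indices whose ellipsoid is eventually closed, so $|\mathcal D|\le r$. If $j\notin\mathcal D$, then $E_j$ is open at every later request, so $E_j\notin W_j$. Consequently,
\begin{equation}\label{eq:event}
Q_j(W_j)\ge1/2\quad\text{and}\quad E_j\notin W_j\qquad\text{for all }j\notin\mathcal I\cup\mathcal D .
\end{equation}

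Now fix in advance a possible value of $(\mathcal I,(x_i)_{i\in\mathcal I},\mathcal D)$. This fixes all the sets $W_j$. Given the history up to the $j$th request, the $j$th condition in \eqref{eq:event} has probability at most $1/2$. A union bound over the possible values shows that $K$ requests occur with probability at most
\[
(K|X_0|+1)^{2Z}\,(K+1)^r\,2^{-(K-2Z-r)}\le2^{Cm^p\ln^3m-K}.
\]
This is less than $1$ for large $m$. \hfill$\square$
\medskip

We now pass from flats to convex functions. In the next two lemmas, $(E_i)$ is a finite family with $2E_i\subset\frac12B$ that satisfies \eqref{eq:cross}. We write $T_i=T_{E_i}$ and $U=\frac34B$. The next proof uses the fact that a degenerate convex graph is ruled by flats, which is classical for smooth graphs \cite{HN}. We prove the version that we need.

\medskip
{\bf Lemma 4:}
{\em Let $g:\Real^p\to\Real$ be convex with Lipschitz gradient. If $H=\nabla^2g$ has rank at most $k$ almost everywhere in $U$, then
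\[
\sum_i\sigma_k(g\circ T_i;2B)\le C_1\theta_k\,\sigma_k(g;U),
\]
where $C_1$ depends only on $p$.}

{\em Proof:}
Let $M_i$ be the linear part of $T_i$. Then
\begin{equation}\label{eq:change}
\sigma_k(g\circ T_i;2B)=|\det M_i|^{-1}\int_{2E_i}e_k(M_i^THM_i)\,dx .
\end{equation}
For $k=p$ this equals $|\det M_i|\int_{2E_i}\det H$, and the claim is \eqref{eq:cross} applied to points. So let $k<p$. Let $\Omega$ be the set of $x\in U$ at which $\nabla g$ is differentiable and $H(x)$ has rank $k$, and put $V(x)=\ker H(x)$.

\emph{Step 1: contact sets are flats.}
Fix $x\in\Omega$ and $V=V(x)$. Let $h\ge0$ be $g$ minus its tangent affine function at $x$, and let $Y=\{h=0\}$. We claim that
\begin{equation}\label{eq:ruled}
Y\cap U=(x+V)\cap U .
\end{equation}
The set $Y$ is closed and convex, and $\nabla g$ is constant on it. Hence $Y\subset x+V$. If \eqref{eq:ruled} fails, some $y\in Y\cap U$ is a boundary point of $Y$ relative to $x+V$. Choose a nonzero $v\in V$ with $\langle v,y'-y\rangle\le0$ for all $y'\in Y$.

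On the $(k+1)$-dimensional plane $W=y+V^\perp+\Real v$, the function $h$ can vanish only on the ray $\{y-tv:t\ge0\}$. Take a small closed ball about $y$ in $W\cap U$. For small $\tau>0$, the function $h-\tau\langle v,\cdot-y\rangle$ is zero at the center and positive on the boundary sphere. The center value stays below all boundary values if we translate the ball slightly and add a small linear function. So each such perturbed function has an interior minimum.

It follows that, for every nearby translate $W'$ of $W$, the gradient of $g|_{W'\cap U}$ has an image with nonempty interior. By the area formula, the Hessian of this restriction is nonsingular on a set of positive measure. By Fubini's theorem, $H$ has rank at least $k+1$ on a subset of $U$ of positive measure. This contradiction proves \eqref{eq:ruled}.

\emph{Step 2: the bound on one flat.}
For $x\in\Omega$, write $H=O\Lambda O^T$, where $O$ is $p\times k$ with orthonormal columns and $\Lambda$ is diagonal. Then
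\[
e_k(M_i^THM_i)=\det\Lambda\,\det(O^TM_iM_i^TO)=c_k\,e_k(H)\vol_k(\Pi_VE_i)^2 .
\]
By \eqref{eq:change}, the sum to be bounded is at most $C\int_\Omega\phi(x,V(x))\,e_k(H)\,dx$, where
\[
\phi(x,V)=\sum_i\mathbf 1\{x\in2E_i\}\,\frac{\vol_k(\Pi_VE_i)^2}{\vol(E_i)} .
\]
For a flat $L$ with direction $V$, \eqref{eq:section} and \eqref{eq:cross} give $\int_L\phi(\cdot,V)\le C\theta_k$. This integral is zero unless $L$ meets $\frac12B$, in which case $\vol_{p-k}(L\cap U)\ge c$. Therefore
\begin{equation}\label{eq:oneflat}
\int_{L\cap U}\phi(\cdot,V)\le C\theta_k\vol_{p-k}(L\cap U).
\end{equation}

\emph{Step 3: integration over the flats.}
For a set $\alpha$ of $k$ coordinates, let $F_\alpha=(\partial_ig)_{i\in\alpha}:U\to\Real^k$. Let $\rho_\alpha(V)$ be the absolute value of the minor of $O$ with rows $\alpha$, which depends only on $V$. The Jacobian of $F_\alpha$ is $\rho_\alpha e_k(H)$ on $\Omega$ and is zero almost everywhere outside $\Omega$. By the Cauchy--Binet formula, $\sum_\alpha\rho_\alpha^2=1$. The coarea formula for Lipschitz maps \cite{EG} thus gives, for every nonnegative Borel function $\varphi$,
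\begin{equation}\label{eq:coarea}
\int_\Omega\varphi\,e_k(H)\,dx=\sum_\alpha\int_{\Real^k}\int_{F_\alpha^{-1}(\xi)\cap\Omega}\varphi\,\rho_\alpha\,d\mathcal H^{p-k}\,d\xi .
\end{equation}
The same formula shows that almost every fiber $F_\alpha^{-1}(\xi)$ has finite $\mathcal H^{p-k}$-measure and lies in $\Omega$ up to a null set.

With each of its points $x\in\Omega$, such a fiber contains the whole set \eqref{eq:ruled}. Distinct contact sets are disjoint, since $g$ is differentiable. So the fiber is, up to a null set, a countable disjoint union of sets $L\cap U$, and $V(x)$ is the direction of $L$ almost everywhere on each of them. Apply \eqref{eq:oneflat} to each such set, and compare \eqref{eq:coarea} for $\varphi=\phi(x,V(x))$ with \eqref{eq:coarea} for $\varphi=1$. This gives $\int_\Omega\phi\,e_k(H)\le C\theta_k\sigma_k(g;U)$. \hfill$\square$

\medskip
{\bf Lemma 5:}
{\em For every $k$ and $\eta>0$, there is a finite constant $C_\eta$, which may depend on $m$ and on the family $(E_i)$, such that every convex $g:\Real^p\to\Real$ satisfies
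\[
\sum_iv_k(g\circ T_i)^k\le C_1\theta_k\,v_k(g)^k+\eta\,v_1(g)^k+C_\eta\sum_{j>k}v_j(g)^k .
\]}

{\em Proof:}
Suppose that, for each integer $s$, some $g_s$ violates the inequality with $C_\eta=s$. Then $v_1(g_s)>0$, since otherwise $g_s$ is affine on $B$ by \eqref{eq:osc}. After subtracting an affine function and rescaling, we may assume that $g_s\ge0$, $g_s(0)=0$ and $v_1(g_s)=1$. By \eqref{eq:osc}, the $g_s$ are uniformly bounded, and hence uniformly Lipschitz, on compact subsets of $B$. So a subsequence converges locally uniformly on $B$ to a convex function $g$.

By \eqref{eq:steiner}, the left sides are bounded. Thus $v_k(g_s)$ is bounded and $v_j(g_s)\to0$ for $j>k$. Semicontinuity gives $\sigma_k(g;B)<\infty$ and
\begin{equation}\label{eq:limit}
\sigma_j(g;B)=0\quad(j>k),\qquad\sum_i\sigma_k(g\circ T_i;\overline B)\ge C_1\theta_k\,\sigma_k(g;B)+\eta .
\end{equation}

Extend the restriction of $g$ to $\frac78B$ to a Lipschitz convex function $\tilde g$ on $\Real^p$. Its Moreau envelope
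\[
g^\tau(y)=\min_x\big\{\tilde g(x)+|x-y|^2/(2\tau)\big\}
\]
is convex, has Lipschitz gradient, and converges uniformly to $\tilde g$ as $\tau\to0$. For small $\tau$, every $y\in U$ has the form $x+\tau\xi$, with $x\in\frac78B$ and $\xi=\nabla g^\tau(y)\in\partial g(x)$. By \eqref{eq:steiner} and \eqref{eq:limit},
\[
\int_U\det(I+t\nabla^2g^\tau)\le\sum_{j\le k}(t+\tau)^j\,\sigma_j(g;\tfrac78B)\qquad\text{for all }t\ge0 .
\]
Letting $t\to\infty$ shows that $\nabla^2g^\tau$ has rank at most $k$ almost everywhere in $U$. Apply Lemma 4 to $g^\tau$ and let $\tau\to0$. By semicontinuity,
\[
\sum_i\sigma_k(g\circ T_i;2B)\le C_1\theta_k\,\sigma_k(g;\overline U),
\]
which contradicts \eqref{eq:limit}. \hfill$\square$
\medskip

\emph{The potential.}
The strategy of Lemma 3 produces only finitely many different families, so the constants of Lemma 5 can be chosen uniformly over them. Each family has fewer than $K$ members. H\"older's inequality gives $\sum_iv_k(g\circ T_i)\le K^{1-1/k}(\sum_iv_k(g\circ T_i)^k)^{1/k}$, and
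\[
K^{1-1/k}(C_1\theta_k)^{1/k}\le G\triangleq CKm^{-2}\ln m .
\]
Hence, for every $k$ and $\eta>0$, there is a finite $C(k,\eta,m)$ such that
\begin{equation}\label{eq:triangular}
\sum_iv_k(g\circ T_i)\le G\,v_k(g)+\eta\,v_1(g)+C(k,\eta,m)\sum_{j>k}v_j(g).
\end{equation}
Set $a_1=1$, and define successively
\[
\eta_k=\frac{G}{p\,a_k},\qquad a_{k+1}=1+\frac1G\sum_{j\le k}a_j\,C(j,\eta_j,m).
\]
Let $\Phi(g)=\sum_{k=1}^pa_kv_k(g)$. Multiply \eqref{eq:triangular}, with $\eta=\eta_k$, by $a_k$ and sum over $k$. Each of the three groups of terms on the right is at most $G\Phi(g)$. So, for every convex $g$ and every family produced by the strategy,
\begin{equation}\label{eq:potential}
\sum_i\Phi(g\circ T_i)\le3G\,\Phi(g).
\end{equation}

We have $G\le Cm^{p-2}\ln^5m$, with $C$ depending only on $p$. We can therefore fix $m$ so large that $3G\le r^{1-2/p+\varepsilon}$ and $K\le r^{1+\varepsilon}$. From here on, constants may depend on $p$ and $\varepsilon$.

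\emph{The tree.}
Each node $\kappa$ stores an affine map $T_\kappa$ and the state of its own copy of the game. Its region is $\R_\kappa=T_\kappa(\frac12B)$. At the root, $T_\lambda(z)=8\sqrt p\,z$, so $[-1,1]^p\subset T_\lambda(\frac14B)$. A node of depth $j<J$ handles a point $x[t]\in T_\kappa(\frac14B)$ as follows.
\begin{enumerate}
\item Round $T_\kappa^{-1}x[t]$ to a nearest point $x\in X_0$.
\item If no member of $\Nb(x)$ is open, submit the request $x$ to the strategy of Lemma 3. For its answer $E$, create a child with the map $T_\kappa\circ T_E$.
\item Send the point to the first open child whose ellipsoid is in $\Nb(x)$. Close this child if it has now received $r^{J-j-1}$ points.
\end{enumerate}

By \eqref{eq:round}, the chosen child $\kappa'$ has $x[t]\in T_{\kappa'}(\frac14B)$ and $\R_{\kappa'}\subset\R_\kappa$. A node of depth $j$ receives at most $r^{J-j}$ points, so it closes at most $r$ children. The rules of the game are thus respected, and properties 1 and 2 follow. The strategy is a finite table that depends only on $p$ and $\varepsilon$, so each node on the path takes constant time.

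Finally, apply \eqref{eq:potential} to $g\circ T_\kappa$ at every node. Together with \eqref{eq:osc}, this gives
\[
\sum_{l(\kappa)=j}\omega(g;\R_\kappa)\le C\sum_{l(\kappa)=j}\Phi(g\circ T_\kappa)\le C(3G)^j\,\Phi(g\circ T_\lambda).
\]
By \eqref{eq:steiner} and homogeneity, $\Phi(g\circ T_\lambda)\le C\Lip(g)$. This proves \eqref{eq:partition} and Theorem 1. \hfill$\square$

\medskip
{\bf Remark 1:}
The exponent $1-2/p$ in \eqref{eq:partition} cannot be lowered. Take $r^J$ points of a regular grid, $g(x)=|x|^2$, and any $j$ with $4K^j\le r^J$. At least half of the points lie in nodes of depth $j$ that hold $r^J/(2K^j)$ points or more. There are at least $r^j/2$ such nodes, and each has diameter at least $cK^{-j/p}$. The sum in \eqref{eq:partition} is therefore at least $c\,r^{j(1-2/p-2\varepsilon/p)}$.

\medskip
{\bf Remark 2:}
The coefficients $a_k$ come from a compactness argument, so the constant in \eqref{eq:partition} is not explicit. They enter only the analysis. The algorithm needs only the table of Lemma 3, which can be found by backward induction before any data arrive. This table is very large, and we make no claim that the construction is practical.

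\subsection{Proof of Theorem 2}

First suppose that $n\le N\triangleq r^J$, with $J$ known, and grow the tree of Theorem 1.

\emph{Node regressors.}
Each node $\kappa$ runs the Vovk--Azoury--Warmuth forecaster \cite{Vovk,AW} on its own samples, with regularization $1$ and feature vector $(1,2T_\kappa^{-1}x[t])$. Let $\hat d_\kappa[t]$ be its output clipped to $[-A,A]$, and let $\ell_\kappa$ be its accumulated squared error. The features have squared norm at most $2$. The standard guarantee for this forecaster then bounds its regret against any coefficient vector $\vartheta$ by $|\vartheta|^2+A^2(p+1)\ln(1+2N)$. Hence, for every affine function $a$,
\begin{equation}\label{eq:vaw}
\ell_\kappa\le\sum_{t\text{ sent to }\kappa}\big(d[t]-a(x[t])\big)^2+\sup_{\R_\kappa}|a|^2+CA^2(J+1).
\end{equation}

\emph{The mixture.}
We combine the nodes by context tree weighting \cite{WST}, as in \cite{KSZ,VSK}. Put $P_\kappa=e^{-\ell_\kappa/(8A^2)}$ at depth $J$, and otherwise
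\[
P_\kappa=\frac12e^{-\ell_\kappa/(8A^2)}+\frac12\prod_{\kappa'\text{ child of }\kappa}P_{\kappa'} .
\]
A new node has weight $1$, so its creation changes no other weight. Along the path of $x[t]$, set $\tilde d_\kappa=\hat d_\kappa[t]$ at depth $J$, and work upward by
\[
\tilde d_\kappa=\mu_\kappa\hat d_\kappa[t]+(1-\mu_\kappa)\tilde d_{\kappa'},\qquad\mu_\kappa=\frac{e^{-\ell_\kappa/(8A^2)}}{2P_\kappa},
\]
where $\kappa'$ is the next node on the path. The prediction is $\hat d[t]=\tilde d_\lambda$. Only nodes on this path are updated, so a round costs $O(J+1)$.

The map $y\mapsto e^{-(d[t]-y)^2/(8A^2)}$ is concave on $[-A,A]$. By induction up the path, round $t$ multiplies $P_\kappa$ by at most $e^{-(d[t]-\tilde d_\kappa)^2/(8A^2)}$. The total loss is therefore at most $-8A^2\ln P_\lambda$.

Let $\mathcal S$ be a set of nodes of depth less than $J$ that is closed under taking ancestors. Let $\mathcal T$ consist of the children of members of $\mathcal S$ that are not in $\mathcal S$, with $\mathcal T=\{\lambda\}$ if $\mathcal S$ is empty. Each sample passes through exactly one node of $\mathcal T$. Expanding the recursion for $P_\lambda$ gives
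\begin{equation}\label{eq:pruning}
\sum_{t=1}^n\big(d[t]-\hat d[t]\big)^2\le\sum_{\kappa\in\mathcal T}\ell_\kappa+8A^2\ln2\,\big(|\mathcal S|+|\mathcal T|\big).
\end{equation}

\emph{A random pruning.}
Inserting a single level of the tree into \eqref{eq:pruning} would give only the exponent $p/(p+2)$. We use instead a sparse random approximation that is unbiased, in the manner of Maurey \cite{Pisier}. The randomness occurs only in the analysis.

Write $f=g_1-g_2$ with $\Lip(g_1)+\Lip(g_2)\le2\|f\|$, and extend $g_1,g_2$ to convex functions on $\Real^p$ with the same Lipschitz constants. Put $\Gamma=A+\|f\|$, so that $|f|\le C\Gamma$ on $\R_\lambda$. Let $\omega_\kappa=\omega(f;\R_\kappa)\le C\Gamma$, and let $f_\kappa$ be an affine function that attains this error.

For a node $\kappa$ with parent $\kappa^-$, define
\[
\Delta_\kappa=f_\kappa-f_{\kappa^-},\qquad b_\kappa=\omega_\kappa+\omega_{\kappa^-},\qquad q_\kappa=\min\Big\{1,\ \frac{b_\kappa\sqrt{r^{J-l(\kappa)}}}{\Gamma}\Big\}.
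\]
Since the regions are nested, $|\Delta_\kappa|\le b_\kappa$ on $\R_\kappa$. At the root, put $\Delta_\lambda=f_\lambda$ and $q_\lambda=1$. Select each node independently with probability $q_\kappa$, and let
\[
\tilde f[t]=\sum_{\kappa\text{ selected, on the path of }x[t]}\frac{\Delta_\kappa(x[t])}{q_\kappa}.
\]

If $q_\kappa=0$, then $\Delta_\kappa=0$. So the mean of $\tilde f[t]$ telescopes to $f_\kappa(x[t])$, where $\kappa$ is the leaf of $x[t]$. This is within $\omega_\kappa$ of $f(x[t])$, and each leaf holds one sample. The variances add up to at most
\[
\sum_{0<q_\kappa<1}\frac{r^{J-l(\kappa)}b_\kappa^2}{q_\kappa}\le\Gamma^2\sum_\kappa q_\kappa .
\]
Consequently,
\begin{equation}\label{eq:random}
\mathbb E\sum_{t=1}^n\big(d[t]-\tilde f[t]\big)^2\le\sum_{t=1}^n\big(d[t]-f(x[t])\big)^2+C\Gamma\sum_{l(\kappa)=J}\omega_\kappa+\Gamma^2\sum_\kappa q_\kappa .
\end{equation}

Let $\mathcal S$ be the set of proper ancestors of selected nodes. Then $|\mathcal S|+|\mathcal T|$ is at most $C(J+1)$ times the number of selected nodes. No node $\kappa\in\mathcal T$ has a selected proper descendant, so on the samples of $\kappa$ the values $\tilde f[t]$ come from one affine function. This function is bounded by $C(J+1)\Gamma$ on $\R_\kappa$, because each of its terms is bounded by $C\Gamma$. Apply \eqref{eq:vaw} to it, substitute into \eqref{eq:pruning}, take expectations, and use \eqref{eq:random}. We obtain
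\begin{equation}\label{eq:master}
R_n(f)\le C\Gamma^2(J+1)^3\sum_\kappa q_\kappa+C\Gamma\sum_{l(\kappa)=J}\omega_\kappa .
\end{equation}

\emph{Summation.}
Since $\omega(f;\cdot)\le\omega(g_1;\cdot)+\omega(g_2;\cdot)$, Theorem 1 bounds the last term of \eqref{eq:master} by $C\Gamma^2N^{1-2/p+\varepsilon}$. Each node has at most $K$ children, so the same theorem gives $\sum_{l(\kappa)=j}b_\kappa\le C\Gamma r^{j(1-2/p+\varepsilon)}$ for $j\ge1$. There are at most $K^j$ nodes of depth $j$. With $M=r^j\le N$, it follows that
\[
\sum_{l(\kappa)=j}q_\kappa\le CN^\varepsilon\min\big\{M,\ N^{1/2}M^{1/2-2/p}\big\}.
\]
For $p\le4$, the second term in the minimum is nonincreasing in $M$, and the two terms agree at $M=N^{p/(p+4)}$. For $p>4$, the second term is at most $N^{1-2/p}$. In both cases the minimum is at most $N^{\gamma_p}$, so
\[
R_n(f)\le C\Gamma^2(J+1)^4N^{\gamma_p+\varepsilon}\le C\Gamma^2N^{\gamma_p+2\varepsilon}.
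\]

For unknown $n$, restart the algorithm on consecutive blocks of lengths $1,r,r^2,\dots$. The block in progress at time $t$ has length at most $rt$, which gives the bound on the cost. The regret bounds of the blocks form a geometric series. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. \hfill$\square$

\medskip
{\bf Remark 3:}
Let the samples be drawn independently from any distribution on $[-1,1]^p\times[-A,A]$. Freeze the algorithm just before a uniformly random round in $\{1,\dots,n\}$, and use it as a function of the next regressor vector. By Theorem 2, its expected risk exceeds that of any $f$ by at most $C(A+\|f\|)^2n^{\gamma_p-1+\varepsilon}$. Training takes $O(n\log n)$ operations and an evaluation takes $O(\log n)$. Neither a design density nor a correct model is assumed. For $p\le4$, this matches the exponent of the minimax rate $n^{-4/(p+4)}$ of well-specified convex regression. For $p>4$, it is slower than the rate obtained in \cite{KP} under those two assumptions. The fitted function need not be convex.

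\section{Lower Bounds and Examples}\label{sec:examples}

We examine the results on three explicit families of sequences. In the first and third, the desired data are independent and uniform on $\{-A,A\}$, so every sequential regressor has expected loss at least $nA^2$. We fix a smooth function $\zeta$, supported in $B$, with $\zeta(0)=1$.

\subsection{Twice Differentiable Regressors}

For completeness, we recall the standard argument that $\gamma_p$ is optimal (cf.\ \cite{RS}). Take $M\le n$ points $z_i$ of the cube at mutual distance at least $2h$, with $h\asymp M^{-1/p}$, and divide the rounds evenly among them. Let $s_i$ be the sign of the sum of the desired data at $z_i$, and let
\[
f(x)=\tau h^2\sum_is_i\,\zeta\big((x-z_i)/h\big).
\]
For a small constant $\tau$, this function and its first two derivatives are bounded by $1$. By Khinchin's inequality,
\[
\mathbb ER_n(f)\ge c\tau Ah^2\sqrt{nM}-\tau^2nh^4 .
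\]
Take $M=\lceil n^{p/(p+4)}\rceil$ if $p\le4$, and $M=n$ otherwise. For small $\tau$, the right side is at least $c(p,A)\,n^{\gamma_p}$.

\subsection{Midpoint Splits}

Theorem 1 fails for dyadic cubes when $p\ge3$. Let $g(x)=|x_1-1/3|$, and spread the regressor vectors evenly over the $M\asymp h^{1-p}$ dyadic cubes of side $h$ that meet the hyperplane $x_1=1/3$. This hyperplane cuts each cube in the ratio $1:2$, so $\omega(g;\cdot)\ge ch$ on each of them. The sum of the errors is of order $M^{1-1/(p-1)}$, which exceeds $M^{1-2/p+\varepsilon}$ for small $\varepsilon$.

\subsection{Entrywise Curvature Bounds}

The one-sided condition in \cite{VSK} is written entry by entry, as $\partial^2f/\partial x_i\partial x_j\le D$, whereas we use the matrix order. For $p\ge3$, no algorithm attains the exponent $\gamma_p$ under the entrywise condition, even if $f$ and $\nabla f$ are bounded.

To see this, place $x[1],\dots,x[n]$ on the hyperplane $\sum_ix_i=0$, at mutual distance at least $2h$, with $h\asymp n^{-1/(p-1)}$. Let
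\[
f(x)=-b\sqrt{h^2+\Big(\sum_ix_i\Big)^2}+h\sum_{t=1}^n\frac{d[t]}A\,\zeta\big((x-x[t])/h\big).
\]
Every entry of the Hessian of the first term is negative, and is at most $-cb/h$ on the support of the second term. The entries for the second term are at most $C/h$. So, for a large constant $b$, all second partial derivatives of $f$ are nonpositive, while $f$ and $\nabla f$ are bounded uniformly in $n$. Since $f(x[t])=-bh+h\,d[t]/A$,
\[
\mathbb ER_n(f)\ge2Anh-(b+1)^2nh^2\ge cA\,n^{1-1/(p-1)}
\]
for large $n$. This exponent exceeds $\gamma_p$ for all $p\ge3$.

\section{Concluding Remarks}\label{sec:conc}

We have shown that one incremental tree, grown from the regressor vectors alone, approximates all Lipschitz convex functions at nearly the optimal rate on any sequence. A mixture of affine models on this tree comes within any $\varepsilon$ of the minimax regret exponent for differences of convex functions, at a worst-case cost of $O(\log n)$ per sample. Two questions remain open: whether the factor $n^\varepsilon$ can be replaced by a power of $\log n$, and whether a simple splitting rule with moderate constants has the same property.

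\end{document}
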